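# On Luring in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the collaborative filtering game of Kleinberg, Papadimitriou and Raghavan, each of $n$ agents takes advice about $m$ items from the agent whose known preferences best match her own. To keep agents from luring one another into items they dislike, those authors assume a small number of well-separated types. We determine how much survives without this assumption. Suppose the types remain well separated but their number is unrestricted, and preferences are flipped and hidden with small probabilities $p$ and $q$. For large $m$, at least three agents, and random tie-breaking, the worst-case fraction of correct advice is $\Theta(p\log(1/p)+q^2\log^2(1/q))$. Thus nearly all advice can be wrong, even when every two types agree on most items. Our examples have exponentially many agents. For arbitrary preferences, fixed $q$, and $n\to\infty$ with $\log n=o(m)$, we show that the expected total loss is at most
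$$(1+o(1))\Big[q(1-q)m+(1-q)^2\sqrt{\tfrac{2q}{2-q}}\;n\sqrt{m\log n}\Big].$$
This bound is asymptotically exact when $n\le m^{o(\log m)}$.

## 1 Introduction

People give their preferences to a recommendation service in the expectation of good advice. Kleinberg, Papadimitriou and Raghavan [7] proposed treating this exchange as a coalitional game and dividing its surplus by the Shapley value. This presupposes that there is a surplus. In their collaborative filtering game every agent follows her nearest neighbor, and they observe that in the worst case the participants may "lure" one another into bad choices.

They exclude such cases with a prior that has three ingredients: there are few types of agents, the types are far apart, and preferences are perturbed and hidden at random. Their Lemma 2.4 then says that, with high probability, agents consult members of their own type.

Which of these ingredients prevents luring? It is tempting to credit the random hiding. The items an agent knows are a random sample, so a neighbor who agrees with her on the sample ought to agree with her elsewhere. Moreover, the members of a large population cannot all disagree with one another much more than half the time.

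We show that this intuition fails. If only the bound on the number of types is removed, almost all advice can be wrong. This happens in a population where any *fixed* assignment of advisers would benefit everyone in expectation. We determine the worst possible fraction of correct advice up to a constant factor, for small flip and hiding probabilities. We then drop types altogether, and ask how much a population of a given size can lose. We find the asymptotic loss, with its leading constants, for growing populations of size up to $m^{o(\log m)}$, and its order of magnitude up to a small exponential size.

Analyses of neighborhood methods since [7] have mostly given guarantees under a cluster or latent-variable model [1, 3, 10]. Two negative results are closer to ours. Yan and Van Roy [14] show that manipulators who supply half of the data can distort the nearest-neighbor predictions made for honest users. In our setting all reports are truthful and every participant's payoff is counted, including that of the lures. Kowalczyk and Chapelle [8] study "anti-learning," in which classifiers perform below chance on highly symmetric data with a designated label. Our use of nearly orthogonal rows is in the spirit of their examples, but here the adversary cannot choose the coordinates to be predicted. Our main construction relies instead on *hubs*, points that are the nearest neighbor of many others [12]. We know of no earlier tight worst-case bounds for the game of [7].

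## 2 Three Bounds

We first recall the game. The true preferences form a matrix $B'\in\{-1,1\}^{n\times m}$ with rows $b'_i$. Each entry is independently *hidden*, that is, replaced by $0$, with probability $q\in(0,1)$. This gives a matrix $B$ with rows $b_i$. We write $\bar q=1-q$. The *adviser* $a(i)$ is the agent $j\ne i$ with the highest *score* $b_i\cdot b_j$. The total payoff is
$$V=\sum_i (b'_i-b_i)\cdot b_{a(i)}.$$
This is also the sum of the agents' Shapley values.

As in [7], ties go to the smaller index. We number the agents in uniformly random order, so that the adversary cannot exploit ties. This randomness is used only in Lemma 2.2 and the statements that invoke it.

A *piece of advice* is a pair $(i,\ell)$ with $B_{i\ell}=0\neq B_{a(i)\ell}$. It is *correct* if $B_{a(i)\ell}=B'_{i\ell}$. The choice of $a(i)$ does not depend on the other agents' entries in columns hidden from $i$, so the expected number of pieces of advice is $nmq\bar q$. The *accuracy* is the expected number of correct pieces divided by $nmq\bar q$. Thus
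$$\mathbf E V=(2\cdot\text{accuracy}-1)\,nmq\bar q .$$

Logarithms are natural, and $p\log(1/p)=0$ when $p=0$. We often use Plotkin's observation that $s$ vectors $x_i\in\{-1,1\}^m$ satisfy
$$\sum_{i\ne j}x_i\cdot x_j=\Big\|\sum_i x_i\Big\|^2-sm\ \ge\ -sm. \tag{1}$$

### Many Types

A *$c$-separated population* assigns a type $t_i\in\{-1,1\}^m$ to each agent, so that any two types are equal or at Hamming distance at least $cm$. The row $b'_i$ is obtained by flipping each entry of $t_i$ independently with probability $p$. This is the prior of [7] with no bound on the number of types. Put
$$\varphi=p\log(1/p)+q^2\log^2(1/q).$$

**Theorem 2.1** *Fix $0<c\le 1/3$. There are constants $c_1,c_2,\epsilon_0>0$ such that the following hold for all $0\le p\le\epsilon_0$ and $0<q\le\epsilon_0$, and all $m$ sufficiently large in terms of $c,p,q$.*

*(a) Every $c$-separated population of at least three agents has accuracy at least $c_1\varphi$.*

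*(b) Some population of at least three agents has accuracy at most $c_2\varphi$, although the types of any two of its agents are at distance between $m/3$ and $0.49m$.*

In (b), an agent $i$ who followed any fixed agent $j$ would have expected payoff $q\bar q(1-2p)^2\,t_i\cdot t_j>0$. When everyone follows her best match instead, the average expected Shapley value is $-(1-O(\varphi))mq\bar q$, nearly the least conceivable.

We begin with very large populations, which are safe for the reason behind the theorem of Cover and Hart [6]: almost everyone finds a perfect match.

**Lemma 2.2** *For every $B'$, we have $\mathbf EV\ge-3m(2+q)^m$.*

*Proof.* Let $g_i(K)$ be the expected payoff of $i$, given that $K$ is the set of items she knows. Group the agents by the restriction of $b'_i$ to $K$, and consider a group of size $s$. For $i$ in this group, the largest possible score $|K|$ is attained exactly by the other members who know all of $K$. Each does so with probability $\pi=\bar q^{|K|}$.

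With probability $(1-\pi)^{s-1}$ none does. This case contributes at least $-ms(1-\pi)^{s-1}\ge -m/\pi$ to the group's sum of the $g_i(K)$. Otherwise the adviser is uniform among the other $s-1$ members. By (1), applied to the columns outside $K$, this case contributes at least $-sm/(s-1)\ge-2m$.

There are at most $2^{|K|}$ groups, so
$$\mathbf EV\ge-\sum_K\bar q^{|K|}q^{m-|K|}\,2^{|K|}\,\frac{3m}{\bar q^{|K|}}=-3m(2+q)^m.\qquad\square$$

*Proof of Theorem 2.1(a).* If $n>4^m$, Lemma 2.2 gives accuracy at least $1/2-o(1)$. So assume $n\le4^m$, and fix the numbering. An *outcome* specifies which entries are flipped and which are hidden. Call it *regular* if every row has at most $h=3m/\log(1/q)$ hidden entries and at most $f=3m/\log(1/p)$ flips, where $f=0$ if $p=0$. By a union bound, irregular outcomes have probability at most $2\cdot4^m2^me^{-3m}$, which is exponentially small.

Choose $\epsilon_0$ so that $h,f\le cm/100$. In a regular outcome every score $b_i\cdot b_j$ is then within $0.06cm$ of $t_i\cdot t_j$.

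Suppose first that $i$ shares her type with another agent. In a regular outcome she consults the best-scoring agent of her own type. That agent's identity is independent of the flips, and of the other agents' hiding, in the columns hidden from $i$. So she expects $mq\bar q(p^2+(1-p)^2)-o(1)$ correct pieces of advice.

Now suppose that $i$ is alone in her type, and that $t_i\cdot t_j\ge-m/2$ for some $j\ne i$. In a regular outcome, $t_i\cdot t_{a(i)}\ge-0.54m$. Call an item *untouched* if it is neither flipped nor hidden for $i$ or $a(i)$. The two agents then agree on at least $m/5$ untouched items, and disagree on at least $cm/2$ untouched items.

For an integer $k\le h/2$, let $\mathcal B$ be the set of regular outcomes in which $i$ receives at most $k$ correct pieces. We bound its probability by a switching argument. Given an outcome in $\mathcal B$ with adviser $j$, hide $k$ untouched agreements in row $i$, and hide $2k$ untouched disagreements in row $j$. The score of $j$ rises by exactly $k$, and every other score rises by at most $k$. So $j$ remains the adviser. The new outcome is at least $q^{3k}$ times as likely as the old one.

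The new outcome determines $j$. To undo the change, it suffices to select $k$ of at most $2k$ correct pieces of advice, and $2k$ of at most $h+2k$ hidden entries of $j$. Double counting gives
$$\Pr(\mathcal B)\binom{\lceil m/5\rceil}{k}\binom{\lceil cm/2\rceil}{2k}q^{3k}\le\binom{2k}{k}\binom{\lfloor h\rfloor+2k}{2k}.$$
Since $\binom as/\binom bs\le(a/b)^s$ for $s\le a\le b$,
$$\Pr(\mathcal B)\le\Big[\frac{10k}{qm}\Big(\frac{4h}{cqm}\Big)^2\Big]^k .$$
For $k=\lfloor c^2mq^3\log^2(1/q)/3000\rfloor$ this is at most $2^{-k}$.

If $p>0$ there is a second switching. Instead of hiding $2k$ untouched disagreements in row $j$, flip $k$ of them. For $k\le f$, the same count gives
$$\Pr(\mathcal B)\le\Big[\frac{10k}{qm}\cdot\frac{4f}{cpm}\Big]^k,$$
which is at most $2^{-k}$ for $k=\lfloor cmqp\log(1/p)/240\rfloor$. Both choices of $k$ meet their respective constraints when $\epsilon_0$ is small, and both tend to infinity with $m$. Hence $i$ expects $\Omega(c^2mq\varphi)$ correct pieces.

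By (1), at most two agents have $t_i\cdot t_j<-m/2$ for all $j\neq i$. So our two cases cover at least $n-2\ge n/3$ agents. $\square$

For part (b) we build a population of many *followers* and relatively few *lures*. The analysis adapts Shannon's random-coding argument from rate–distortion theory [13]. We state it generally, since we need it twice.

Divide the items into $r=\lfloor m/L\rfloor$ *genres* of $L$ items each. The fewer than $L$ leftover columns may be filled arbitrarily. Let $P$ and $Q$ be distributions on $\{-1,1\}^L$. In each genre, independently, a follower's true preferences are drawn from $P$ and a lure's from $Q$.

To describe one genre, draw independently $x,y'\sim P$, $y\sim Q$, and $\xi,\eta\in\{0,1\}^L$ with independent entries of mean $\bar q$. Put
$$s=\sum_\ell\xi_\ell\eta_\ell x_\ell y_\ell,\qquad s'=\sum_\ell\xi_\ell\eta_\ell x_\ell y'_\ell,\qquad w=\sum_\ell(1-\xi_\ell)\eta_\ell x_\ell y_\ell .$$
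For a follower $x$, these are a lure's score, another follower's score, and the payoff from the lure's advice. For $0<\tau\le\theta$, define
$$Z=\mathbf E[e^{\theta s}\mid x,\xi],\qquad Z'=\mathbf E[e^{\tau s'}\mid x,\xi],\qquad D=e^{\theta s}/Z .$$
The *tilted* law has density $D$, and $\tilde{\mathbf E}$ denotes its expectation. Tilting does not change the law of $(x,\xi)$. Finally, let
$$I=\tilde{\mathbf E}\log D=\theta\tilde{\mathbf E}s-\mathbf E\log Z\ \ge0,\qquad \Delta=(\theta^2m)^{3/4}(\log m)^{1/4}.$$

**Lemma 2.3** *Fix $q$, $L$ and $\gamma>0$, and let $m\to\infty$. Let $P,Q,\theta,\tau$ depend on $m$, with $\theta=O(1)$ and $\theta^2m/\log m\to\infty$. Suppose that*
$$\tau\tilde{\mathbf E}s-\mathbf E\log Z'\ge I+\gamma\theta^2 \tag{2}$$
*and $\log n=rI+2\Delta+O(1)$. If $\lceil n/m\rceil$ of the $n$ agents are lures and the rest are followers, then $\mathbf EV\le nr(\tilde{\mathbf E}w+o(\theta))$.*

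*Proof.* Call a probability *negligible* if it is $m^{-\omega(1)}$. Note that $\Delta=o(\theta^2m)$, while both $\Delta$ and $\Delta^2/(\theta^2m)$ are $\omega(\log m)$. By Hoeffding's inequality, a sum of $r$ independent terms of size $O(\theta)$ is therefore within $\Delta$ of its mean, except with negligible probability.

Fix a follower $i$, and let $R$ denote her true row together with her set of hidden items. For $j\ne i$, let $S_j$ and $W_j$ be the score of $j$ and the payoff from $j$'s advice, summed over the genres. Let $Z_g,Z'_g$ be the values of $Z,Z'$ in genre $g$, which are functions of $R$. Put $\iota_j=\theta S_j-\sum_g\log Z_g$. For a lure $j$, the function $e^{\iota_j}$ is the density of the product of $r$ tilted laws. We show that each of three statements fails with negligible probability.

*Some lure has $\iota_j\ge rI-\Delta$.* Under the tilted law, $|\iota_j-rI|>\Delta$ has negligible probability. By Markov's inequality, its tilted probability given $R$ is at most $1/2$, outside a negligible set of $R$. For the remaining $R$,
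$$\Pr(\iota_j\ge rI-\Delta\mid R)\ge\tfrac12e^{-rI-\Delta}.$$
There are $e^{rI+2\Delta-O(\log m)}$ lures, and they are independent given $R$. The statement follows.

*Every lure with $\iota_j\ge rI-2\Delta$ has $W_j\le r\tilde{\mathbf E}w+L\sqrt{10r\Delta}$.* Under the tilted law, the bound on $W_j$ fails with probability at most $e^{-5\Delta}$, by Hoeffding's inequality. So the expected number of offending lures is at most $ne^{-rI+2\Delta}e^{-5\Delta}=O(e^{-\Delta})$.

*No other follower has $\iota_j\ge rI-2\Delta$.* We may assume that $\sum_g\log Z_g$ and $\sum_g\log Z'_g$ are within $\Delta$ of their means. An offending follower then has $S_j\ge r\tilde{\mathbf E}s-3\Delta/\theta$. By Markov's inequality for $e^{\tau S_j}$ and (2), this has probability at most $\exp(-rI-\gamma\theta^2r+4\Delta)$ given $R$. Multiplying by $n$ leaves a negligible quantity.

The leftover columns change scores and payoffs by $O(1)$. So, when all three statements hold, the adviser has $\iota_j\ge rI-2\Delta$, is a lure, and gives payoff at most $r\tilde{\mathbf E}w+o(\theta r)$. The negligible events contribute $o(1)$ to the expected payoff of $i$. The lures' own payoffs total at most $m\lceil n/m\rceil\le 2n=o(n\theta r)$. $\square$

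*Proof of Theorem 2.1(b).* Take $L=8$. In each genre, a follower's type is $x^\circ=(\zeta,\dots,\zeta)$, where $\zeta=\pm1$ has mean $1/4$. A lure's type $y^\circ$ is uniform among the vectors with exactly two entries $-1$. Let $P$ and $Q$ be the laws of these vectors after flipping.

The point of this choice is that $x^\circ\cdot y^\circ=4\zeta$ for every lure. All lures agree with a given follower equally well overall, so a lure stands out by disagreeing with her where she cannot see it.

Let $\kappa<1$ be a small absolute constant, to be fixed below. The $O(\cdot)$ constants do not depend on it. Define $\theta$ by $e^{-2\theta}=\varphi/\kappa^2$, and take $\epsilon_0$ small enough that $\theta\ge1$. Since $\theta\le\log(1/q)$ and $\theta\le\log(1/p)$,
$$\theta qe^\theta\le\kappa,\qquad\theta pe^{2\theta}\le\kappa. \tag{3}$$

Put $s^\circ=s-4\zeta$. Then $D=e^{\theta s^\circ}/Z^\circ$, where $Z^\circ=\mathbf E[e^{\theta s^\circ}\mid\zeta,x,\xi]$. Let $H=\{\ell:\xi_\ell=0\}$, and let $A$ count the items of $H$ on which $x^\circ$ and $y^\circ$ agree. Let $T$ be the number of the lure's hidden entries plus twice the number of its flips. When $x=x^\circ$,
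$$s^\circ\le|H|-2A+T,\quad\text{with equality if }T=0. \tag{4}$$
The variable $T$ is independent of $(\zeta,x,\xi,y^\circ)$. We have $\Pr(T=0)\ge1-8(p+q)\ge 1/2$, and by (3),
$$\mathbf E[e^{\theta T};\,T>0]\le(1+qe^\theta)^8(1+pe^{2\theta})^8-1=O(\kappa/\theta).$$

We first verify (2). Given $x=x^\circ$ and $H=\emptyset$, (4) shows that $Z^\circ\ge\Pr(T=0)$, and that $s^\circ\ne0$ has tilted probability $O(\kappa/\theta)$. The remaining cases have probability $O(p+q)=O(\kappa/\theta)$, and always $|\log D|\le16\theta$. Hence
$$I=O(\kappa),\qquad\tilde{\mathbf E}s=4\mathbf E\zeta+O(\kappa)=1+O(\kappa).$$
On the other hand, $\mathbf Es'\le1/2$ and $|s'|\le8$. Jensen's inequality and Hoeffding's lemma give $\mathbf E\log Z'\le\tau/2+32\tau^2$. With $\tau=1/128$, the left side of (2) is at least $1/512-O(\kappa)$. Fix $\kappa$ so that this exceeds $I+1/1000$ and $I\le1/4000$. Since $\theta$ does not depend on $m$, Lemma 2.3 applies with $n=\lceil e^{rI+2\Delta}\rceil$.

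Next we estimate $\tilde{\mathbf E}w$. The lure's flips and hidden entries inside $H$ do not affect $s$, so tilting does not change their law. In particular, the tilted mean number of pieces of advice in a genre is $8q\bar q$. A correct piece requires one of the following events:

- $H\neq\emptyset$, and either $x$ has a flip or $y$ has a flip in $H$. This has tilted probability $O(pq)$.
- $|H|\ge3$. This has tilted probability $O(q^3)$.
- $x=x^\circ$, $|H|\in\{1,2\}$, and $A\ge1$.

For the last event, condition on $\zeta$, on $x=x^\circ$, and on $H$. Then $\Pr(A=0)\ge1/28$, so $Z^\circ\ge e^{\theta|H|}/56$ by (4). Also by (4), $\mathbf E[e^{\theta s^\circ};A\ge1]=O(e^{\theta(|H|-2)})$. Since $\Pr(H\ne\emptyset)\le 8q$, the event has tilted probability $O(qe^{-2\theta})$.

Altogether $\tilde{\mathbf E}w=-8q\bar q(1-O(\varphi/\kappa^2))$. By Lemma 2.3, the accuracy, averaged over the random types, is $O(\varphi/\kappa^2)+o(1)$.

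It remains to check separation. The expected relative distance between two agents' types is $15/32$, $7/16$ or $3/8$, according as neither, one or both are lures. By Hoeffding's inequality, some pair deviates by more than $0.02$ with probability at most $n^2e^{-r/1250}=o(1)$. Accuracy is nonnegative, so conditioning on the absence of such a pair at most doubles its average. Some choice of types therefore has all the required properties. $\square$

In this example each agent is alone in her type, so there is no conflict with Lemma 2.4 of [7]. Indeed, the proof of (a) shows that if $n\le4^m$ and every type has a second member, the accuracy is $1-2p(1-p)+o(1)$.

### Arbitrary Preferences

We now dispense with types. For fixed $q$, define the worst-case expected loss
$$\Lambda(n,m)=\max_{B'\in\{-1,1\}^{n\times m}}(-\mathbf EV).$$

**Theorem 2.4** *Fix $q\in(0,1)$, and let $n\to\infty$ with $\log n=o(m)$. Then*
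$$\Lambda(n,m)\le(1+o(1))\Big[q\bar q\,m+\bar q^{\,2}\sqrt{\tfrac{2q}{2-q}}\;n\sqrt{m\log n}\Big].$$
*Equality holds if $\log n=o(\log^2m)$.*

The first term comes from the slight average disagreement that (1) permits. The second comes from choosing the best-looking adviser.

We use three standard Gaussian facts [2].

- The expected maximum of $N$ standard normal variables is at most $\sqrt{2\log N}$, and is asymptotic to this when they are independent.
- For independent standard normals $Y_j$ and constants $c_j$, the variance of $\max_j(c_j+Y_j)$ is at most $1$.
- (Sudakov–Fernique.) If centered Gaussian vectors satisfy $\mathbf E(X_j-X_k)^2\ge\mathbf E(Y_j-Y_k)^2$ for all $j,k$, then $\mathbf E\max_j X_j\ge\mathbf E\max_j Y_j$.

We also need two comparisons. The first is Chatterjee's form of the Lindeberg method [5], applied to vectors. The second is in the spirit of Lai and Robbins [9].

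**Lemma 2.5** *Let $c_j$ be constants, indexed by a set of size at most $n$, where $\log n\le m$.*

*(a) Let $X^1,\dots,X^m$ be independent centered random vectors with coordinates of size $O(1)$. Replacing them by independent centered Gaussian vectors with the same covariances changes $\mathbf E\max_j(c_j+\sum_\ell X^\ell_j)$ by $O(m^{1/3}\log^{2/3}n)$.*

*(b) If the $X_j$ are standard normal with any joint law, and the $Y_j$ are independent standard normal, then $\mathbf E\max_j(c_j+X_j)\le\mathbf E\max_j(c_j+Y_j)+4$.*

*Proof.* (a) For $0<\beta\le1$, the function $F(v)=\beta^{-1}\log\sum_je^{\beta v_j}$ is within $\beta^{-1}\log n$ of $\max_jv_j$. Let $\pi_j(v)=e^{\beta v_j}/\sum_ke^{\beta v_k}$. The third derivative of $t\mapsto F(v+tX)$ is $\beta^2$ times the third central moment of the numbers $X_j$ under the weights $\pi_j(v+tX)$. By Jensen's inequality,
$$\pi_j(v+tX)\le\pi_j(v)e^{\beta tX_j}\sum_k\pi_k(v)e^{-\beta tX_k}.$$
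So, for $0\le t\le1$, this derivative is at most
$$8\beta^2\sum_{j,k}\pi_j(v)\pi_k(v)\,|X_j|^3e^{|X_j|+|X_k|}$$
in absolute value. If $X$ is one of our vectors or its Gaussian counterpart, and $v$ is independent of $X$, the expectation of this bound is $O(\beta^2)$.

Replace the vectors one at a time. The Taylor terms of order at most two agree in expectation, so the total error is $O(m\beta^2+\beta^{-1}\log n)$. Take $\beta=(\log n/m)^{1/3}$.

(b) Let $M=\max_j(c_j+Y_j)$ and $\mu=\mathbf EM$. For $t\ge\mu+2$, Chebyshev's inequality gives $\Pr(M>t)\le1/4$. By independence,
$$\sum_j\Pr(c_j+Y_j>t)\le-\log\Pr(M\le t)\le2\Pr(M>t).$$
The sum on the left bounds $\Pr(\max_j(c_j+X_j)>t)$. Integrating gives $\mathbf E\max_j(c_j+X_j)\le\mu+2+2\mathbf E|M-\mu|\le\mu+4$. $\square$

*Proof of Theorem 2.4.* Put $z=\sqrt{2m\log n}$ and $u_{ij}=b'_i\cdot b'_j$. Both $\sqrt m$ and $m^{1/3}\log^{2/3}n$ are $o(z)$, and $z=o(m)$. All error terms below are uniform in $B'$ and $i$.

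Fix $i$, and let $\xi_\ell$ indicate that she knows item $\ell$. Put
$$S_j=b_i\cdot b_j,\qquad A_j=\sum_\ell(\xi_\ell-\bar q)B'_{i\ell}B'_{j\ell}.$$
Each item hidden from $i$ is known to her adviser with probability $\bar q$, so her expected payoff is
$$q\bar q\,\mathbf Eu_{i,a(i)}-\bar q\,\mathbf EA_{a(i)}. \tag{5}$$
For $|\lambda|\le\bar q/2$, let $\Psi_i(\lambda)=\mathbf E\max_{j\ne i}(S_j+\lambda A_j)$. Evaluating at $j=a(i)$ gives
$$\lambda\,\mathbf EA_{a(i)}\le\Psi_i(\lambda)-\Psi_i(0). \tag{6}$$

The variable $S_j+\lambda A_j$ has mean $c_{ij}=\bar q^2u_{ij}$. Its covariance with $S_k+\lambda A_k$ is $\alpha_\lambda^2u_{jk}+\rho^2m\mathbf 1_{j=k}$, where
$$\alpha_\lambda=\sqrt{q\bar q}\,(\bar q+\lambda),\qquad\rho=\sqrt q\,\bar q.$$
Let $\sigma_\lambda=\sqrt{\alpha_\lambda^2+\rho^2}$. Its derivative at $\lambda=0$ is $\sigma'_0=\bar q\sqrt{q/(2-q)}$.

Let $G_j=g\cdot b'_j$ for a standard Gaussian vector $g$. Let the $Y_j$ be $N(0,m)$ variables, independent of one another and of $g$. Define
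$$\Phi_i(\alpha,\rho)=\mathbf E\max_{j\ne i}(c_{ij}+\alpha G_j+\rho Y_j).$$
By Lemma 2.5(a), $\Psi_i(\lambda)=\Phi_i(\alpha_\lambda,\rho)+o(z)$.

*The second term of (5).* Let $\lambda>0$, and put $(\alpha_*,\rho_*)=(\sigma_0/\sigma_\lambda)(\alpha_\lambda,\rho)$. The maximum is subadditive, so
$$\Phi_i(\alpha_\lambda,\rho)\le\Phi_i(\alpha_*,\rho_*)+(\sigma_\lambda-\sigma_0)z.$$
We have $\alpha_*^2-\alpha_0^2=\rho^2-\rho_*^2\ge0$. Call this number $\nu^2$. Then $\alpha_*G$ has the law of $\alpha_0G+\nu G'$, where $G'$ is an independent copy of $G$. Condition on $G$ and $Y$, and use Lemma 2.5(b) to replace $G'$ by a vector of independent $N(0,m)$ variables. This gives
$$\Phi_i(\alpha_*,\rho_*)\le\Phi_i(\alpha_0,\rho)+O(\sqrt m).$$
Substitute in (6), and let $\lambda$ tend to zero sufficiently slowly. We obtain
$$\mathbf EA_{a(i)}\le(\sigma'_0+o(1))z. \tag{7}$$

*The first term of (5).* Write $\Phi_i=\Phi_i(\alpha_0,\rho)$. We claim that
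$$\sum_i\Phi_i\ge(1-o(1))n\sigma_0z-(1+o(1))\bar q^2m. \tag{8}$$
Always $\Phi_i\ge\max_{j\ne i}c_{ij}$. Let $U$ be the set of agents for whom this maximum is less than $\sigma_0z$, and let $\delta=1/\log n$. If $|U|\ge\delta n$, put $T=U$. Otherwise let $T$ be any superset of $U$ of size $\lceil\delta n\rceil$. Agents outside $T$ have $\Phi_i\ge\sigma_0z$.

For $i\in T$, let $\bar c_i$ be the average of $c_{ij}$ over $j\in T\setminus\{i\}$. By (1),
$$\sum_{i\in T}\bar c_i\ge-(1+o(1))\bar q^2m.$$
If $|U|<\delta n$, then (8) follows from $\Phi_i\ge\bar c_i$. If $T=U$, it suffices to show that $\Phi_i\ge\bar c_i+(1-o(1))\sigma_0z$ for each $i\in U$.

This is immediate if some $c_{ij}$ with $j\ne i$ is at least $\bar c_i+\sigma_0z$. Otherwise apply Markov's inequality to the nonnegative numbers $\bar c_i+\sigma_0z-c_{ij}$. At least a fraction $\delta/(1+\delta)$ of the agents $j\in U\setminus\{i\}$ have $c_{ij}\ge\bar c_i-\delta\sigma_0z$. There are $n^{1-o(1)}$ such agents.

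Because they lie in $U$, any two of them have $u_{jk}\le\sigma_0z/\bar q^2=o(m)$. So the differences of their variables $\alpha_0G_j+\rho Y_j$ have variance at least $(2-o(1))\sigma_0^2m$. By Sudakov–Fernique, the maximum of these variables has mean at least $(1-o(1))\sigma_0z$. This proves (8).

Lemma 2.5(a) also gives $\mathbf E\max_{j\ne i}(S_j-c_{ij})\le(\sigma_0+o(1))z$. Hence
$$\bar q^2\,\mathbf Eu_{i,a(i)}\ge\Psi_i(0)-(\sigma_0+o(1))z.$$
Summing and using (8), we get $\sum_i\mathbf Eu_{i,a(i)}\ge-(1+o(1))m-o(nz)$. Together with (5) and (7), this proves the upper bound on $\Lambda$.

*Matching examples.* Suppose all pairs of distinct rows have $u_{jk}=u+o(z)$, for a common $u=o(m)$. The Gaussian facts give $\Psi_i(\lambda)=\bar q^2u+(\sigma_\lambda+o(1))z$. Using (6) with $\lambda<0$, we find $\mathbf EA_{a(i)}\ge(\sigma_0'-o(1))z$. By (5), such a matrix attains the bound provided $nu=-(1+o(1))m+o(nz)$.

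If $n\le\sqrt m$, take a Hadamard matrix of order $n'\ge n$ with $n'=(1+o(1))n$. One exists because Paley's construction [11] applies whenever $n'-1$ is a prime congruent to $3$ modulo $4$. Normalize its first column to all ones, delete that column, and keep $n$ rows. Distinct rows now have inner product $-1$. Repeat the columns $\lfloor m/(n'-1)\rfloor$ times, and pad with columns of ones. All inner products between distinct rows equal $u=-(1+o(1))m/n+O(\sqrt m)$, as required.

If $n>\sqrt m$, then $m=o(nz)$, so $u=0$ suffices. We use dual BCH codes. Put $d=\lceil2\log n/\log m\rceil$. For each power $2^k\ge\sqrt m$ in the binary expansion of $m$, index a block of columns by the field $\mathbb F_{2^k}$. Give the agents distinct polynomials of the form $F(x)=\sum_{s=1}^da_sx^{2s-1}$ over this field, and use the entries $(-1)^{\mathrm{Tr}\,F(x)}$. This is possible since $2^{kd}\ge n$. Fill the fewer than $2\sqrt m$ remaining columns with ones.

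The Weil–Carlitz–Uchiyama bound [4] states that $|\sum_x(-1)^{\mathrm{Tr}\,F(x)}|\le(\deg F-1)2^{k/2}$ for every $F$ of odd degree. Apply it to the differences of the agents' polynomials, and sum over the blocks. All inner products between distinct rows are $O(d\sqrt m)$, which is $o(z)$ when $\log n=o(\log^2m)$. $\square$

In particular, a growing population of subexponential size always has accuracy at least $1/2-o(1)$. Among growing populations, the exponential size in Theorem 2.1(b) is therefore unavoidable.

### Larger Populations

The codes just used are no longer good enough once $\log n$ is of order $\log^2m$. Beyond that point, lures show that the order of magnitude in Theorem 2.4 is still right. This holds for every fixed $q$, even if agents know only a small fraction of the items.

**Theorem 2.6** *For every $q\in(0,1)$ there is $\gamma_q>0$ such that, as $n\to\infty$ with $\log n\le\gamma_qm$,*
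$$\Lambda(n,m)=\Theta\big(m+n\sqrt{m\log n}\big),$$
*with constants depending only on $q$.*

*Proof.* Theorem 2.4 gives the upper bound when $\log n/m$ is below a sufficiently small constant, and $\Lambda\le nm$ gives it otherwise. Theorem 2.4 also gives the lower bound when $\log n\le(\log m)^{3/2}$. For larger $n$ the term $m$ is of lower order, and we apply Lemma 2.3 with $L=2$ and $\tau=\theta$.

For small $\theta$, put $\beta=\bar q\sqrt\theta$ and
$$P(x)=\tfrac14\Big(1+\tfrac{\beta}{25}(x_1+x_2)+\tfrac1{10}x_1x_2\Big),\qquad Q(y)=\tfrac14\Big(1+\beta(y_1+y_2)-\tfrac12y_1y_2\Big).$$
Direct calculation gives
$$\begin{aligned}
\mathbf Es&=0.08\,\bar q^4\theta, & \mathbf Es^2&=2\bar q^2-0.1\,\bar q^4,\\
\mathbf Es'&=0.0032\,\bar q^4\theta, & \mathbf Es'^2&=2\bar q^2+0.02\,\bar q^4,\\
\mathbf Ew&=0.08\,q\bar q^3\theta, & \mathbf E[ws]&=-0.1\,q\bar q^3 .
\end{aligned}$$
Given $(x,\xi)$, the means of $s,s',w$ are $O(\sqrt\theta)$. So conditional covariances differ from conditional second moments by $O(\theta)$, and Taylor expansion gives
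$$\begin{aligned}
\mathbf E\log Z&=(\bar q^2+0.03\,\bar q^4)\theta^2+O(\theta^3), & I&=\bar q^2\theta^2+O(\theta^3),\\
\mathbf E\log Z'&=(\bar q^2+0.0132\,\bar q^4)\theta^2+O(\theta^3), & \tilde{\mathbf E}w&=-0.02\,q\bar q^3\theta+O(\theta^2).
\end{aligned}$$

When $\tau=\theta$, condition (2) reads $\mathbf E\log Z-\mathbf E\log Z'\ge\gamma\theta^2$. So there is $\theta_0>0$, depending only on $q$, such that for all $\theta\le\theta_0$, condition (2) holds with $\gamma=0.01\,\bar q^4$, we have $I=\Theta(\theta^2)$, and $\tilde{\mathbf E}w\le-0.01\,q\bar q^3\theta$.

If $\gamma_q$ is small enough, continuity provides $\theta\in(0,\theta_0]$ with $rI+2\Delta=\log n$. Since $\Delta\le\theta^2m+\log m$ and $\log n>(\log m)^{3/2}$, this $\theta$ satisfies $\theta^2m=\Theta(\log n)$. Lemma 2.3 now gives $\mathbf EV\le-\Omega(n\sqrt{m\log n})$ for a random $B'$, and hence for some fixed $B'$. $\square$

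## 3 Discussion

The prior of [7] owes its protection against luring to the presence of like-minded agents. Separation and random noise alone guarantee a fraction of correct advice of order $p\log(1/p)+q^2\log^2(1/q)$, and no more.

For arbitrary preferences and fixed $q$, the danger is not monotone in the size of the population. As $n$ and $m$ grow, advice is asymptotically no worse than a coin toss when $\log n=o(m)$. It can be worse by a constant when $\log n$ is a small constant multiple of $m$. By Lemma 2.2, it is safe again once $n\ge3^m$.

Two questions remain open. We do not know whether the lower bound of Theorem 2.1(a) holds without separation. Nor do we know whether the constant in Theorem 2.4 is attained throughout the range $\log n=o(m)$. Our proof shows that it is attained wherever there are $n>\sqrt m$ sign vectors of length $m$ with pairwise inner products $o(\sqrt{m\log n})$.

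## References

[1] K. Barman and O. Dabeer, "Analysis of a collaborative filter based on popularity amongst neighbors," arXiv:1006.1772, 2010.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[3] G. Bresler, G. H. Chen, and D. Shah, "A latent source model for online collaborative filtering," *Proc. NIPS*, 2014.

[4] L. Carlitz and S. Uchiyama, "Bounds for exponential sums," *Duke Math. J., 24* (1957).

[5] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.

[6] T. Cover and P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory, 13* (1967).

[7] J. Kleinberg, C. H. Papadimitriou, and P. Raghavan, "On the value of private information," *Proc. TARK*, 2001.

[8] A. Kowalczyk and O. Chapelle, "An analysis of the anti-learning phenomenon for the class symmetric polyhedron," *Proc. ALT*, 2005.

[9] T. L. Lai and H. Robbins, "Maximally dependent random variables," *Proc. Nat. Acad. Sci. USA, 73* (1976).

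[10] C. Lee, Y. Li, D. Shah, and D. Song, "Blind regression via nearest neighbors under latent variable models," arXiv:1705.04867, 2017.

[11] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys., 12* (1933).

[12] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: popular nearest neighbors in high-dimensional data," *J. Machine Learning Research, 11* (2010).

[13] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE National Convention Record*, part 4, 1959.

[14] X. Yan and B. Van Roy, "Manipulation robustness of collaborative filtering systems," arXiv:0903.0064, 2009.
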